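# Optimal Composition of Exponential Mechanisms Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism is the standard tool for differentially private selection, and it composes better than a generic private mechanism. Its optimal composition bound depends on whether queries are chosen adaptively. Dong, Durfee and Rogers (2020) characterized both bounds and conjectured hardness similar to the #P-completeness known for generic composition. We prove this conjecture for general lists of privacy parameters, and we identify the exact complexity of the adaptive case. Specifically, we show that: (1) computing the optimal adaptive bound is PSPACE-complete; (2) computing the optimal nonadaptive bound is #P-hard, while its decision version lies in $\mathsf{NP}^{\#\mathsf P}$. Adaptivity therefore makes privacy accounting strictly harder unless the counting hierarchy collapses. The main reduction rewrites the adversary's dynamic program as an operator on bounded functions, and makes it evaluate a quantified Boolean formula through the choice of privacy parameters alone. We complement these results with a polynomial-time accountant of inverse-polynomial accuracy.

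## 1. Introduction

Classical composition theory for differential privacy (DP) rests on a single worst case. Every $\varepsilon$-DP mechanism is a post-processing of randomized response, so an adversary gains nothing by looking at earlier answers before choosing the next query. The optimal bound is then one expectation over independent bits. It has a closed form when all privacy parameters agree (Kairouz et al., 2015), and computing it is #P-complete in general (Murtagh & Vadhan, 2016).

This bound is loose for the exponential mechanism (McSherry & Talwar, 2007), which has the stronger *bounded-range* property (Durfee & Rogers, 2019). Dong et al. (2020) showed that exploiting this property can allow about four times as many queries. They also found that the class has a continuum of incomparable worst cases, so that adaptivity matters. The optimal nonadaptive bound is a maximum over this continuum, and the optimal adaptive bound is the value of a dynamic program. They gave an efficient formula for nonadaptive composition with equal parameters. Beyond that case they conjectured hardness in the sense of Murtagh and Vadhan, and left the proof open. To our knowledge, no hardness result has been proved since.

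Two obstacles prevent a direct reduction. First, the input is only a list of numbers. There are no states or action sets to design, and the adversary always has the entire continuum available. Second, counting reductions place the hard part of an instance close to the privacy threshold. An optimizing adversary can shift the loss distribution, and so change which outcomes lie near that threshold.

Our main contribution is to show that the adversary's optimization can itself carry out a computation. Four suitably chosen mechanisms produce a value function that is locally a parabola plus a compactly supported bump. Against the parabola, every other mechanism acts as a fair coin together with a shift of quadratic cost. The coins address exponentially many copies of the bump, and the optimal shifts make these copies interact as logic gates.

Our results are the following.

- **Adaptive composition is PSPACE-complete** (Theorem 5.3), even when the privacy parameters sum to at most one. This is stronger than the conjectured #P-hardness.
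- **Nonadaptive composition is #P-hard**, and its decision version is in $\mathsf{NP}^{\#\mathsf P}$ (Theorem 6.2). The adaptive problem is therefore strictly harder unless $\mathsf{PSPACE}=\mathsf{NP}^{\#\mathsf P}$.
- **Adaptive hardness requires high precision.** A valid adaptive bound with slack $\eta$ in the global privacy parameter can be computed in time polynomial in $1/\eta$ (Proposition 7.1).

## 2. Related Works

The closest work is that of Dong et al. (2020), whose characterizations we take as the definition of our problems. Cesar & Rogers (2021) combine bounded-range and pure DP mechanisms, show that their order matters under adaptivity, and restate the hardness conjecture. Harrison & Manurangsi (2025) determine the exact concentrated-DP parameter of the class. Such bounds are efficient, but do not give the optimal $(\varepsilon,\delta)$ guarantee.

A second line of work studies the complexity of privacy. Besides their hardness theorem, Murtagh & Vadhan (2016) give an approximation scheme based on rounding. Numerical accountants compose fixed loss distributions (Koskela et al., 2020; Gopi et al., 2021). Bun et al. (2022) show that verifying the privacy of a Boolean program is PSPACE-complete, but there the input is an arbitrary program. Privacy filters (Regehr et al., 2026; Tran et al., 2026) concern adaptively chosen privacy guarantees, whereas our parameters are fixed in advance.

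PSPACE-hardness is familiar in stochastic control, for example in games against nature (Papadimitriou, 1985) and budget problems for Markov decision processes (Haase & Kiefer, 2015). Those reductions choose the available actions, which ours cannot do. From risk-sensitive control we use two techniques of Muni et al. (2026). The first subtracts a function of the budget from a terminal payoff, giving per-step rewards and a bounded value function. It is a form of potential-based shaping (Ng et al., 1999). The second bounds a Bellman operator by monotone rounding of the budget.

We also use the packing of equations into digits (Karp, 1972) and dual-rail logic (Goldschlager, 1977). Gopalan et al. (2015) proved that computing $\mathbb E|\sum_i\pm w_i|$ is #P-hard. Our nonadaptive reduction needs this hardness on instances for which unbiased signs are the adversary's best choice.

## 3. Background

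**Notation.** We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Constants hidden in $O(\cdot)$ are absolute. Numerical inputs are rationals written in binary, and a requested number $n$ of bits of precision is written in unary.

### 3.1. Bounded-Range Mechanisms

A mechanism is *$\varepsilon$-bounded-range* ($\varepsilon$-BR) if, for every pair of neighboring datasets, its log-likelihood ratio takes values in an interval of length $\varepsilon$. The exponential mechanism with parameter $\varepsilon$ is $\varepsilon$-BR.

The worst cases of the class are indexed by $t\in[0,\varepsilon]$. The privacy loss of the mechanism with index $t$ equals $t$ with probability
$$q_{\varepsilon,t}:=\frac{1-e^{t-\varepsilon}}{1-e^{-\varepsilon}},$$
and equals $t-\varepsilon$ otherwise. Exponential mechanisms realize these worst cases (Dong et al., 2020, Section 4.2).

### 3.2. Optimal Composition

Fix $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$. Let $\delta^{\rm ad}(\boldsymbol\varepsilon,x)$ be the least $\delta$ such that every adaptive composition of $\varepsilon_1$-BR, …, $\varepsilon_k$-BR mechanisms, in this order, is $(x,\delta)$-DP. Define $\delta^{\rm na}$ in the same way for nonadaptive composition. Put $h(x):=(1-e^x)_+$ and
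$$[T_\varepsilon f](x):=\sup_{t\in[0,\varepsilon]}\big\{q_{\varepsilon,t}f(x-t)+(1-q_{\varepsilon,t})f(x-t+\varepsilon)\big\}.$$
Dong et al. (2020) prove that
$$\delta^{\rm ad}(\boldsymbol\varepsilon,x)=[T_{\varepsilon_1}\cdots T_{\varepsilon_k}h](x),\qquad 
\delta^{\rm na}(\boldsymbol\varepsilon,x)=\max_{t_1,\dots,t_k}\mathbb E\,h\Big(x-\sum_iL_i\Big),\tag{1}$$
where the $L_i$ are independent losses with parameters $(\varepsilon_i,t_i)$. We call $x$ the *budget*. Both functions are non-increasing and 1-Lipschitz in $x$, because $h$ is.

The *decision problem* for either quantity takes $\boldsymbol\varepsilon$, $x\ge0$ and $\delta_0<\delta_1$ as input. It asks whether $\delta\ge\delta_1$, under the promise that either $\delta\ge\delta_1$ or $\delta\le\delta_0$. By binary search, this is equivalent to computing $\delta$ to any requested number of bits.

### 3.3. Small Privacy Parameters

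When the parameters are small, the budget is nearly a martingale. Define the *chord operator*
$$[C_wf](z):=\max_{a\in[z-w,z]}\Big\{\frac{a+w-z}{w}f(a)+\frac{z-a}{w}f(a+w)\Big\}.$$
It is monotone, and it commutes with adding an affine function and with multiplying by a positive number. Its value at $z$ depends only on $f$ restricted to $[z-w,z+w]$. For widths $\mathbf w=(w_1,\dots,w_k)$, set
$$V^{\rm ad}(\mathbf w,z):=\big[C_{w_1}\cdots C_{w_k}|\cdot|\big](z),\qquad 
V^{\rm na}(\mathbf w,z):=\max_{p\in[0,1]^k}\mathbb E\Big|z+\sum_iw_i(\xi_i-p_i)\Big|,$$
where the $\xi_i\sim\mathrm{Bernoulli}(p_i)$ are independent. The next statement allows us to work with these two quantities (proof in Appendix A.1).

**Proposition 3.1.** *Let $W:=|z|+\sum_iw_i$ and $0<\lambda\le1/W$. In both the adaptive and the nonadaptive case,*
$$\delta(\lambda\mathbf w,\lambda z)=\frac\lambda2\big(V(\mathbf w,z)-z\big)+O(\lambda^2W^2).$$

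## 4. A Bellman Operator on Bounded Functions

The chord operator couples the positions of the two outcomes with their probabilities. In this section we remove that coupling. We subtract a function of the budget, as Muni et al. (2026) do with a hinge, and we take this function to be $\Phi(z):=z^2/2$. Define
$$[Hf](z):=\max_y\Big\{f(y)-\frac{(y-z)^2}2\Big\},\qquad f\oplus g:=H\Big(\frac{f+g}2\Big),$$
and
$$\bar T_a\psi:=\psi(\cdot-a)\oplus\psi(\cdot+a).$$
Under $\bar T_a$, the adversary shifts the budget and receives minus half the squared shift as a per-step reward. A fair coin then adds $\pm a$. This operator does not increase the sup-norm, and it describes wide chords accurately (proof in Appendix A.2).

**Proposition 4.1.** *If $\psi$ is continuous, $\|\psi\|_\infty\le1$ and $a\ge3$, then*
$$\big\|C_{2a}(\Phi+\psi)-\Phi-\tfrac{a^2}{2}-\bar T_a\psi\big\|_\infty\le 3/a .$$

To apply this, we need a value function that differs from a parabola by a bounded, non-constant term. Four mechanisms suffice (proof in Appendix A.3).

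**Proposition 4.2.** *There is a continuous function $\phi$, supported on $[0,7/6]$, with*
$$|\phi(y)|\le\frac37\cdot\frac{y_+^2}2,\qquad \phi(y)=\frac5{147}\cdot\frac{y_+^2}2+O(y_+^3),\tag{2}$$
*such that, whenever $\sigma>0$ and $\sigma(1+|z|)$ is below an absolute constant,*
$$V^{\rm ad}\big((1,\sigma,1,1),\sigma z\big)=\frac34+\frac{5\sigma^2}{48}+\frac{6\sigma^2}7\Big(\Phi(z)+[H\phi]\big(z+\tfrac7{12}\big)+O\big(\sigma(1+|z|)^3\big)\Big).$$

Both features of $\phi$ will be needed. Its compact support lets us discard unwanted outcomes exactly. Its one-sided quadratic growth at the origin supplies a threshold that works at every scale.

## 5. Hardness of Adaptive Composition

A *ramp tree* with curvature $u$ and thresholds $\theta_0,\dots,\theta_N$ is a complete binary tree whose nodes carry functions. A leaf is either *empty* and carries the zero function, or has a *type* $\ell$ and carries $\frac u2(y-\theta_\ell)_+^2$. An inner node whose children carry $f$ and $g$ carries $f\oplus g$. We also use $\oplus$ for joining two trees under a new root.

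Consider a quantified Boolean formula $\mathsf Q_1x_1\cdots\mathsf Q_Nx_N\,F(x)$. For $\alpha\in\{0,1\}^{N-\ell}$ and $e\in\{0,1\}$, we define a tree $[\alpha,e]$ of *level* $\ell$ and height $4\ell$. We call it *correct* if fixing the first $N-\ell$ variables to $\alpha$ leaves a formula with truth value $e$.

At level $0$, the tree is a single leaf, which has type $0$ if $F(\alpha)=e$ and is empty otherwise. At level $\ell+1$, let $\circ$ be $\vee$ or $\wedge$ according to whether the next quantifier is $\exists$ or $\forall$, and set
$$G_{e_0e_1}:=\big([\alpha0,e_0]\oplus[\alpha1,e_1]\big)\oplus P_{e_0e_1},\qquad 
[\alpha,e]:=(G_{00}\oplus G_{11})\oplus(G_{01}\oplus G_{10}).\tag{3}$$
The *probe* $P_{e_0e_1}$ has height $4\ell+1$. All its leaves have type $\ell+1$ if $e_0\circ e_1=e$, and all are empty otherwise.

Whatever the truth values are, one of the four groups $G_{e_0e_1}$ has two correct subtrees, its sibling has none, and the other two have one each. The subtrees therefore always make the same contribution. We choose the threshold so that only a probe next to two correct subtrees becomes active. The result then depends on a single bit, namely whether that probe is present (proof in Appendix A.4).

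**Proposition 5.1.** *There is an absolute constant $u_*>0$ with the following property. Given $N$ and a rational $0<u\le u_*/N$, one can compute rationals $\theta_0,\dots,\theta_N,z^*\in[0,2]$ and $v_0<v_1$, in time polynomial in $N$ and the length of $u$. For these values, the function $f$ at the root of $[\emptyset,1]$ satisfies $f(z^*)\ge v_1$ if the formula is true, and $f(z^*)\le v_0$ if it is false.*

The tree has exponentially many leaves, but their labels are computed by a small circuit. Any such tree can be simulated by a short list of mechanisms (proof in Appendix A.5).

**Proposition 5.2.** *Let a Boolean circuit map the address of each leaf of a complete binary tree to "empty" or to a type in $\{0,\dots,N\}$. Given the circuit and $\bar u>0$, one can compute a curvature $0<u\le\bar u$ with the following property. Given thresholds and $z^*$ in $[0,2]$, and given $\eta>0$, one can compute widths $\mathbf w$, a point $z\ge0$, and numbers $c_0$ and $c_1>0$ such that the root function $f$ satisfies*
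$$\Big|\frac{V^{\rm ad}(\mathbf w,z)-c_0}{c_1}-f(z^*)\Big|\le\eta .$$
*Both computations take time polynomial in $N$ and the length of their input.*

The curvature is fixed before the thresholds are, so the two propositions combine without circularity (proof in Appendix A.6).

**Theorem 5.3.** *The decision problem for $\delta^{\rm ad}$ is PSPACE-complete under polynomial-time many-one reductions. It remains PSPACE-hard when $\sum_i\varepsilon_i\le1$. Computing, to a requested number of bits, the least $x\ge0$ with $\delta^{\rm ad}(\boldsymbol\varepsilon,x)\le\delta_0$ is also PSPACE-hard.*

## 6. Hardness of Nonadaptive Composition

The preceding construction needs the last mechanisms to react to earlier answers, so the nonadaptive case requires a different argument. We make the loss distribution so smooth that the adversary cannot profit from shifting it (proof in Appendix A.7).

**Proposition 6.1.** *Let $B\ge2$ with $\log B\le r^2$, and let $v_1,\dots,v_r\in[B,2rB]$ be integers with even sum. Suppose that for every $t\in[1/(2rB),\pi]$, some $tv_i$ is at distance at least $1/(4r^2)$ from $2\pi\mathbb Z$. Let $\mathbf w$ consist of $m$ copies of each $v_i$ and one further width $y\in\{1,3\}$. If $m/r^7$ exceeds an absolute constant, then the maximum defining $V^{\rm na}(\mathbf w,0)$ is attained at $p=(\frac12,\dots,\frac12)$.*

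Repeating the widths smooths out the combinatorial structure of the instance. When $m$ is prime, however, that structure survives modulo $m$ (proof in Appendix A.8).

**Theorem 6.2.** *Computing $\delta^{\rm na}(\boldsymbol\varepsilon,0)$ to a requested number of bits is #P-hard under polynomial-time Turing reductions, even when $\sum_i\varepsilon_i\le1$. The decision problem for $\delta^{\rm na}$ belongs to $\mathsf{NP}^{\#\mathsf P}$.*

## 7. Approximate Adaptive Accounting

Our reductions use exponentially small gaps. For the adaptive problem this is unavoidable unless $\mathsf P=\mathsf{PSPACE}$, as the budget rounding of Muni et al. (2026) shows. Let $\mathrm l_\Delta(x):=\Delta\lfloor x/\Delta\rfloor$, and define
$$\bar\delta_k:=h,\qquad\bar\delta_{i-1}:=T_{\varepsilon_i}(\bar\delta_i\circ\mathrm l_\Delta).$$
The result is a valid privacy guarantee with controlled slack (proof in Appendix A.9).

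**Proposition 7.1.** *For $\Delta=\eta/k$,*
$$\delta^{\rm ad}(\boldsymbol\varepsilon,x)\le\bar\delta_0(x)\le\delta^{\rm ad}(\boldsymbol\varepsilon,x-\eta).$$
*The value $\bar\delta_0(x)$ can be computed to $n$ bits in time polynomial in $n$, the input length and $\sum_i\varepsilon_i/\eta$.*

## 8. Conclusion and Future Directions

We have shown that optimal composition of exponential mechanisms is #P-hard without adaptivity and PSPACE-complete with it. For generic pure DP the two bounds coincide. For exponential mechanisms, adaptivity changes both the privacy loss and, under a standard assumption, the complexity of computing it.

Our hard instances use unequal parameters. Cesar & Rogers (2021) mention that the adaptive bound may be hard even when all parameters are equal. Proposition 7.1 rules this out at inverse-polynomial accuracy, but we do not settle it at exponential accuracy. The exact position of the nonadaptive problem between #P and $\mathsf{NP}^{\#\mathsf P}$ also remains open.

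## A. Proofs of Theoretical Results

### A.1. Proof of Proposition 3.1

Write $t_i=p_i\varepsilon_i$. In both models, a strategy assigns a number $p_i\in[0,1]$ to each history of binary outcomes, and a nonadaptive strategy ignores the history. The rescaled final budget is $Y=z+\sum_iw_i(\xi_i-p_i)$, so $|Y|\le W$.

In (1), the outcome $\xi_i=1$ has conditional probability $1-q_{\varepsilon_i,t_i}=p_i+O(\lambda w_i)$. In the chord model it has probability $p_i$. The two laws of $\xi$ are therefore $O(\lambda W)$ apart in total variation.

Moreover, $h(\lambda Y)=\lambda Y_-+O(\lambda^2W^2)$. In the chord model $\mathbb EY=z$, so $\mathbb EY_-=(\mathbb E|Y|-z)/2$. The claim thus holds for each strategy, and hence for the maxima. ∎

### A.2. Proof of Proposition 4.1

Parametrize a chord by its center $y$. The chord of $\Phi$ over $[y-a,y+a]$ has value $\Phi(z)+\frac12\big(a^2-(y-z)^2\big)$ at $z$. Hence $[C_{2a}(\Phi+\psi)](z)-\Phi(z)-a^2/2$ equals
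$$\max_{|y-z|\le a}\Big\{\frac{\psi(y+a)+\psi(y-a)}2-\frac{(y-z)^2}2+(z-y)\frac{\psi(y+a)-\psi(y-a)}{2a}\Big\}.$$
The last term has absolute value at most $|y-z|/a$. With or without it, comparison with $y=z$ shows that a maximizer satisfies $\frac12|y-z|^2\le2+\frac13|y-z|$. Both maxima can therefore be taken over $|y-z|\le3$, where the objectives differ by at most $3/a$. ∎

### A.3. Proof of Proposition 4.2

We start with a rule for evaluating $C_1f$ when $f$ is convex and continuously differentiable. Outside its own interval, a secant line lies below $f$. So $[C_1f](z)$ is the maximum over all real $a$ of $f(a)+(z-a)s(a)$, where $s(a):=f(a+1)-f(a)$. Where $s'(a)>0$, the derivative of this expression in $a$ is $s'(a)(z-Y(a))$, with
$$Y(a):=a+\frac{s(a)-f'(a)}{s'(a)}.$$
Where $s'(a)=0$, the derivative vanishes. If $Y$ is continuous and increasing, then $a$ is optimal for $z=Y(a)$, and $[C_1f]'(Y(a))=s(a)$.

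**The last two mechanisms.** Let $V_1:=C_1|\cdot|$. Maximizing $-a+(z-a)(2a+1)$ over $a\in[-1,0]$ gives $V_1(z)=(1+z^2)/2$ for $|z|\le1$. Elsewhere $V_1(z)=|z|$.

Apply the rule to $V_1$. On $[-1,0]$ we get $Y(a)=s(a)=a+\frac12$. On $[0,1)$ we get $Y(a)=(3a+1)/2$ and $s(a)=1-(1-a)^2/2$. The even function $V_2:=C_1V_1$ is therefore
$$V_2(z)=\tfrac58+\tfrac12z^2\quad(0\le z\le\tfrac12),\qquad V_2(z)=z+\tfrac2{27}(2-z)_+^3\quad(z\ge\tfrac12).$$
In particular $0\le V_2''\le1$, and
$$V_2(\tfrac12+y)=\tfrac34+\tfrac y2+g(y)+O(|y|^3),\qquad g(y):=\tfrac12y^2-\tfrac16y_+^2 .$$

**The narrow mechanism.** Let $V_3:=C_\sigma V_2$ and $G:=C_1g$. Then $V_3$ is even and $0\le V_3-V_2\le\sigma^2/8$. Since $g$ is homogeneous of degree two,
$$V_3(\tfrac12+\sigma y)=\tfrac34+\tfrac{\sigma y}2+\sigma^2G(y)+O\big(\sigma^3(1+|y|)^3\big).\tag{4}$$

Apply the rule to $g$, and write $b=a+1$. For $b\notin[0,1]$ we have $Y=b-\frac12$. For $b\in[0,1]$,
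$$s'=1-\frac b3,\qquad Y=\frac{3b+1}2-\frac3{3-b},\qquad Y'=\frac32-\frac3{(3-b)^2}\in\Big[\frac34,\frac76\Big].$$
Thus $G$ is continuously differentiable. It equals $g+\frac18$ for $y\le-\frac12$ and $g+\frac1{12}$ for $y\ge\frac12$. On $[-\frac12,\frac12]$ it is smooth, with $G''=s'/Y'\in[\frac47,\frac43]$. The one-sided values of $G''$ at the left and right ends of this interval are $\frac67$ and $\frac89$.

Define
$$\chi(y):=\frac{G(y)+G(-y)}2-\frac5{12}y^2-\frac5{48}.$$
This function is continuously differentiable and vanishes for $|y|\ge\frac12$. Inside that interval $|\chi''|\le\frac12$, and at its left end $\chi''=\frac12(\frac67+\frac89)-\frac56=\frac5{126}$. Hence $\phi(y):=\frac76\chi(\frac67y-\frac12)$ is supported on $[0,\frac76]$ and satisfies (2).

**The first mechanism.** It remains to evaluate $[C_1V_3](\sigma z)$. The center $c$ of an admissible chord satisfies $|c|\le1$. By the formulas for $V_2$, its secant line with center $c$ has slope at most $|c|$ in absolute value, and its value at $0$ is
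$$\tfrac34-c^2\big(\tfrac7{12}-\tfrac7{54}|c|-\tfrac2{27}c^2\big)\le\tfrac34-\tfrac13c^2 .$$
The corresponding chord of $V_3$ is therefore at most $\frac34-\frac13c^2+\sigma|z||c|+\frac18\sigma^2$ at $\sigma z$. The choice $c=0$ gives at least $\frac34$. So an optimal center has the form $c=\sigma y$ with $|y|=O(1+|z|)$.

For such $y$, equation (4) and evenness give the chord value
$$\tfrac34+\sigma^2\Big(\tfrac5{48}+\tfrac5{12}y^2+\chi(y)+(z-y)y\Big)+O\big(\sigma^3(1+|z|)^3\big).$$
With $y=\frac67y'$, the large parenthesis becomes
$$\tfrac5{48}+\tfrac67\Big(\Phi(z)+\phi\big(y'+\tfrac7{12}\big)-\tfrac12(y'-z)^2\Big).$$
Its maximizer is also $O(1+|z|)$. Maximizing over $y'$ proves the claim. ∎

### A.4. Proof of Proposition 5.1

#### A.4.1. Useful Facts

Suppose $f$ and $g$ are convex, and $(f'+g')/2$ is $\kappa$-Lipschitz with $\kappa<1$. The objective defining $[f\oplus g](z)$ is then strongly concave. Its maximizer $y$, at which we say the children are *read*, satisfies
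$$y=z+[f\oplus g]'(z),\qquad [f\oplus g]'(z)=\tfrac12(f'+g')(y).\tag{5}$$
It follows that $f\oplus g$ is convex and that its derivative is $\kappa/(1-\kappa)$-Lipschitz. So $1/\kappa$ drops by at most one per layer. The height is $4N$, so for small $u_*$ all second derivatives below lie in $[0,2u]$.

We use three consequences of (5). In each, $\hat f,\hat g,\tilde f$ are convex quadratics.

1. **Locality.** Suppose $f=\hat f$ and $g=\hat g$ near the point read by $[\hat f\oplus\hat g](z)$. Then $f\oplus g=\hat f\oplus\hat g$ near $z$, since a local maximum of a concave function is global.
2. **Averaging.** For any point $c$, let $p:=\frac12(\hat f'+\hat g')(c)$. Then $[\hat f\oplus\hat g]'(z)=p+O(u\,|z+p-c|)$.
3. **Perturbation.** If $[\hat f\oplus\hat g](z)$ reads at $y$, then
$$[\tilde f\oplus\hat g]'(z)-[\hat f\oplus\hat g]'(z)=\frac{(\tilde f'-\hat f')(y)}{2-\tilde f''-\hat g''}.$$

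#### A.4.2. Main Proof

**The invariant.** For each level we construct convex quadratics $Q_1\ge Q_0$ and a center $c$, with $\gamma:=Q_1'(c)-Q_0'(c)>0$, such that:

> On $[c-2\gamma,c+2\gamma]$, every correct tree of this level carries $Q_1$, and every incorrect tree carries $Q_0$.

At level $0$, take $\theta_0=0$, $Q_1(y)=uy^2/2$, $Q_0=0$ and $c=1$. Then $\gamma=u$.

**The next level.** Assume the invariant at level $\ell$, and let $\mu:=Q_0'(c)$. Choose any threshold with
$$\big|\theta_{\ell+1}-(c-\mu+\tfrac38\gamma)\big|\le\gamma/100 .\tag{6}$$
A nonempty probe carries $\frac{u'}2(y-\theta_{\ell+1})_+^2$, where $1/u'=1/u-4\ell-1$. Let $P(y):=\frac{u'}2(y-\theta_{\ell+1})^2$, and define the quadratics
$$X_0:=Q_0\oplus Q_0,\quad X_1:=Q_0\oplus Q_1,\quad X_2:=Q_1\oplus Q_1,\quad Y_j:=X_j\oplus0,\quad \tilde Y_2:=X_2\oplus P,$$
$$Q_0^+:=(Y_2\oplus Y_0)\oplus(Y_1\oplus Y_1),\qquad Q_1^+:=(\tilde Y_2\oplus Y_0)\oplus(Y_1\oplus Y_1).$$
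Since $P\ge0$, we have $Q_1^+\ge Q_0^+$. Put $\nu:=\mu/2+\gamma/4$ and $c^+:=c-\frac32\mu-2\nu$.

Write $\approx$ for equality up to $O(u\gamma)$. Note that $P'\approx0$ within distance $O(\gamma)$ of $c-\mu$. Applying the averaging fact from the bottom layer upward gives:

| Quadratic | Within $O(\gamma)$ of | Derivative |
|---|---|---|
| $X_j$ | $c-\mu$ | $\approx\mu+j\gamma/2$ |
| $Y_j$, and $\tilde Y_2$ for $j=2$ | $c-\frac32\mu$ | $\approx\mu/2+j\gamma/4$ |
| $Y_2\oplus Y_0$, $\tilde Y_2\oplus Y_0$, $Y_1\oplus Y_1$ | $c-\frac32\mu-\nu$ | $\approx\nu$ |
| $Q_0^+$, $Q_1^+$ | $c^+$ | $\approx\nu$ |

Now evaluate $Q_0^+$ or $Q_1^+$ at $c^++s$ with $|s|\le\gamma/20$, and follow (5) downward. All four groups are read at $\approx c-\frac32\mu+s$. In a group with index $j$, both $X_j$ and its sibling are read at
$$\approx c-\mu+s+j\gamma/4 .\tag{7}$$
The children of $X_j$ are read at $\approx c+s+3j\gamma/4$, which lies strictly inside $[c-2\gamma,c+2\gamma]$. By (6), the point (7) is strictly below $\theta_{\ell+1}$ for $j\le1$ and strictly above it for $j=2$.

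Compare this with the tree (3), letting $j$ be the number of correct subtrees in a group. The four groups have indices $2,0$ and $1,1$, paired as in the definition of $Q_0^+$, and $\oplus$ is commutative. Near the points at which they are read:

- the subtrees agree with $Q_0$ or $Q_1$, by the invariant;
- the probes in groups with $j\le1$ vanish, whether or not they are empty;
- the probe in the group with $j=2$ agrees with $P$ if it is nonempty, and vanishes otherwise.

The group with $j=2$ is the one whose bits $e_0,e_1$ are the actual truth values. Its probe is therefore nonempty exactly when $[\alpha,e]$ is correct. By locality, on $|z-c^+|\le\gamma/20$ the tree carries $Q_1^+$ if it is correct and $Q_0^+$ if it is not.

**The new gap.** Let $\gamma^+:=(Q_1^+-Q_0^+)'(c^+)$. Three applications of the perturbation fact give
$$\gamma^+=\tfrac18(1+O(u))\,P'(y),\qquad y\approx c-\mu+\gamma/2 .$$
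By (6), $y-\theta_{\ell+1}\in[0.11\gamma,0.14\gamma]$, so $u\gamma/100\le\gamma^+\le u\gamma$. In particular $2\gamma^+\le\gamma/20$, and the invariant holds at level $\ell+1$.

**Reading the answer.** At level $N$ we have $\gamma\ge(u/100)^{N+1}$. On $[c-2\gamma,c+2\gamma]$, the function $Q_1-Q_0$ is nonnegative and has derivative at least $\gamma/2$. Hence $Q_1(z^*)-Q_0(z^*)\ge\gamma^2$ for every $z^*\in[c,c+\gamma]$. We choose a rational $z^*$ in this interval and rationals with $Q_0(z^*)\le v_0<v_1\le Q_1(z^*)$.

**Running time.** As long as the thresholds lie in $[0,2]$, every quadratic above lies between $0$ and $u(|y|+2)^2$, by the same recursion for $\kappa$. Its coefficients are therefore $O(u)$. So the center moves by $O(u)$ per level, and for small $u_*$ all centers and new thresholds remain in $[\frac12,\frac32]$.

One level updates the center and six coefficients by a fixed rational function of these numbers, $\theta_{\ell+1}$ and $u'$. Its denominators are bounded away from zero, so it amplifies errors by at most a constant factor. Arithmetic with $O(N\log(1/u))$ bits thus keeps all errors below $(u/100)^{2N+3}$. This suffices to choose dyadic thresholds satisfying (6), each treated as exact once chosen, and then to choose $z^*$, $v_0$ and $v_1$. ∎

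### A.5. Proof of Proposition 5.2

**Encoding the circuit.** Let the tree have height $d_0$. We may assume that the circuit uses NAND gates, has a gate indicating "nonempty", and has a separate gate indicating each type. For every gate with inputs $\xi',\xi''$, introduce an output bit $\xi$, a helper bit $\tilde\xi$, and the equation
$$\xi'+\xi''+2\xi-\tilde\xi-2=0 .$$
For given inputs this equation has exactly one solution, and in it $\xi$ is their NAND. Add the equation saying that the "nonempty" bit is $1$.

Let $m$ be the number of new bits, and put $d:=d_0+m$. Order the bits $\xi_1,\dots,\xi_d$ with the address first. Define $u$ by
$$1/u:=1+\tfrac{137}5\,2^m .$$
By adding dummy gates, we ensure that every address bit occurs in an equation, that $2^m\ge3d_0+6$, and that $u\le\bar u$.

Multiply the left-hand sides by distinct powers of $10$ and add them, obtaining an integer affine form $\Lambda(\xi)$. Each left-hand side lies in $[-3,3]$, so $\Lambda$ vanishes only if all of them do. For the same reason, every bit has a nonzero coefficient in $\Lambda$. The address of a nonempty leaf has exactly one extension with $\Lambda=0$, and the address of an empty leaf has none.

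**The instance.** Let $\xi^{(\ell)}$ be the bit indicating type $\ell$. For parameters $0<\tau\le1/(2N+4)$ and $A\ge2d+9$, define
$$\pi(\xi):=A\Lambda(\xi)+\tau\Big(z^*-\sum_\ell\theta_\ell\,\xi^{(\ell)}\Big)=:z_0+\frac7{12}+\sum_{j=1}^d(2\xi_j-1)a_j .$$
Then $|a_j|\ge A/3\ge3$. The instance is
$$\mathbf w:=(2\sigma|a_1|,\dots,2\sigma|a_d|,\,1,\sigma,1,1),\qquad z:=\sigma|z_0| .$$

Since $V^{\rm ad}$ is even, we may evaluate it at $\sigma z_0$. Let $Z:=1+|z_0|+2\sum_j|a_j|$ and $\psi:=[H\phi](\cdot+\frac7{12})$. By (2), $\|\psi\|_\infty\le1$. Apply Proposition 4.2 once and Proposition 4.1 $d$ times. The errors add, because chord operators are monotone and commute with adding constants. We obtain
$$V^{\rm ad}(\mathbf w,z)=c_0+\frac{6\sigma^2}7\Big([\bar T_{a_1}\cdots\bar T_{a_d}\psi](z_0)+O\big(d/A+\sigma Z^3\big)\Big),\tag{8}$$
where $c_0:=\frac34+\frac5{48}\sigma^2+\frac37\sigma^2\big(z_0^2+\sum_ja_j^2\big)$. Here we used $\bar T_a=\bar T_{-a}$.

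**Discarding inconsistent outcomes.** Because $H$ commutes with translations, the main term in (8) is the value at $0$ of a $\oplus$-tree of height $d$. Its leaf $\xi$ carries $H[\phi(\cdot+\pi(\xi))]$.

For a function bounded by $1$, the maximizer in $H$ is within distance $2$ of the argument. Thus $\phi(\cdot+\pi(\xi))$ matters only on $[-2d-2,2d+2]$. If $\Lambda(\xi)\ne0$, then $|\pi(\xi)|\ge A-1$ and the function vanishes on that interval. We may therefore replace all such leaves by zero. Below each address, at most one nonzero leaf remains.

**Replacing the bump by a ramp.** The rescaling $f\mapsto f(\tau\,\cdot)/\tau^2$ commutes with $H$. Put $\phi_\tau:=\phi(\tau\,\cdot)/\tau^2$. The main term is then $\tau^2$ times the value at $z^*$ of the same tree, with $H[\phi_\tau(\cdot-\theta_\ell)]$ at each surviving leaf of type $\ell$.

Compare this tree with the one in which $\phi_\tau(y)$ is replaced by $\frac5{147}\cdot\frac{y_+^2}2$. Call a pair of functions *$(\kappa,K)$-close* if both are bounded in absolute value by $\kappa y^2/2$ and they differ by at most $K|y|^3$. By (2) and $\theta_\ell\ge0$, the initial pairs are $(\frac37,O(\tau))$-close.

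Suppose $\kappa\le\frac37$. A maximizer in $H$ satisfies $(y-z)^2\le\kappa(y^2+z^2)$, and so $|y|\le4|z|$. Hence $H$ maps a $(\kappa,K)$-close pair to a $(\kappa/(1-\kappa),64K)$-close pair.

It remains to check that $\kappa\le\frac37$ at every application of $H$.

- The first application takes $1/\kappa$ from $\frac73$ to $\frac43$.
- In each of the lowest $m$ layers, the sibling is zero. So $1/\kappa$ is first doubled and then reduced by one, and it ends at $1+2^m/3\ge d_0+3$.
- Each of the top $d_0$ layers reduces $1/\kappa$ by one.

The condition therefore holds throughout, and the two roots differ by $O(64^d\tau)$ at $z^*$.

The reciprocal curvature of a ramp follows the same recursion. It goes from $\frac{147}5$ to $\frac{142}5$, and after $m$ layers it equals $1+\frac{137}52^m=1/u$. So the top $d_0$ layers of the comparison tree are exactly the given ramp tree. With $c_1:=\frac67\sigma^2\tau^2$, equation (8) becomes
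$$\frac{V^{\rm ad}(\mathbf w,z)-c_0}{c_1}=f(z^*)+O\Big(64^d\tau+\frac d{A\tau^2}+\frac{\sigma Z^3}{\tau^2}\Big).$$
Choose $\tau$, then $A$, then $\sigma$, as powers of two that make the error at most $\eta$ and $\sigma Z$ small enough for Proposition 4.2. All three have polynomially many bits. ∎

### A.6. Proof of Theorem 5.3

**Hardness.** Deciding the truth of a quantified Boolean formula is PSPACE-complete (Stockmeyer & Meyer, 1973). The label of a leaf of $[\emptyset,1]$ is found by following its address through (3) and evaluating $F$ at most once. A circuit for the labels can therefore be built in polynomial time.

Obtain $u\le u_*/N$ from Proposition 5.2. Then obtain the thresholds, $z^*$, $v_0$ and $v_1$ from Proposition 5.1. Finally obtain $\mathbf w,z,c_0,c_1$ from Proposition 5.2 with $\eta:=(v_1-v_0)/5$. Choose $\lambda\le1/W$, with polynomially many bits, so that the error in Proposition 3.1 is at most $\lambda c_1\eta/2$. Set $\boldsymbol\varepsilon:=\lambda\mathbf w$, $x:=\lambda z$, and
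$$\delta_0:=\tfrac\lambda2\big(c_0+c_1(v_0+2\eta)-z\big),\qquad\delta_1:=\tfrac\lambda2\big(c_0+c_1(v_1-2\eta)-z\big).$$
Then $\delta_0<\delta_1$ and $\sum_i\varepsilon_i\le1$. We have $\delta^{\rm ad}\ge\delta_1$ if the formula is true, and $\delta^{\rm ad}\le\delta_0$ if it is false.

For a false formula, the least budget achieving $\delta_0$ is at most $x$. For a true formula it is at least $x+\delta_1-\delta_0$, by the Lipschitz property. This proves the last assertion of the theorem.

**Membership.** Round each ratio $t_i/\varepsilon_i$ in a strategy to a multiple of $2^{-n}$. This changes each loss by at most $\varepsilon_i2^{-n}$ and each conditional probability by at most $(1+\varepsilon_i)2^{-n}$. Since $h$ is 1-Lipschitz with values in $[0,1]$, the payoff changes by at most $2^{-n}\sum_i(1+2\varepsilon_i)$. A polynomial $n$ therefore suffices. The recursion (1), restricted to this grid, can be evaluated depth-first with polynomially many bits per level. ∎

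### A.7. Proof of Proposition 6.1

Let $M:=2rB$ and $k:=mr+2$. Let $p$ be a maximizer, and put $\beta_i:=p_i-\frac12$. In this proof, $c$ denotes positive absolute constants.

**Most biases are small.** For a sum $X$ of independent centered variables $X_i$, the Wasserstein distance from $X$ to the centered normal law of the same variance is at most $\sum_i\mathbb E|X_i|^3/\operatorname{Var}X$ (Goldstein, 2010). Our summands are bounded by $M$, so
$$\Big|\mathbb E|X|-\sqrt{2\operatorname{Var}X/\pi}\Big|\le M .$$
Here $\operatorname{Var}X=\Sigma^2-\sum_iw_i^2\beta_i^2$, where $\Sigma^2:=\sum_iw_i^2/4$. Comparing $p$ with the unbiased choice gives $\sqrt{\operatorname{Var}X}\ge\Sigma-3M$, and hence
$$\sum_iw_i^2\beta_i^2\le6M\Sigma\le3M^2\sqrt k .$$
So at most $192r^2\sqrt k\le m/2$ of the copies have $|\beta_i|>\frac14$. In particular, every $v_i$ has at least $m/2$ copies with bias at most $\frac14$ in absolute value. Call these copies *balanced*.

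**A Fourier representation.** Add one more step of width $w_0=1$, choosing $p_0\in[0,1)$ so that $\sum_{i\ge0}w_ip_i$ is an integer. The centered sum is now integer-valued. Its mean absolute value is unchanged, because $|\cdot|$ is affine between consecutive integers. The original widths have odd sum, so the unbiased choice leads to $p_0=\frac12$.

From now on, sums include the index $0$. Put $D:=\sum_iw_i^2\beta_i^2$. The characteristic function of the centered sum is
$$\varphi_\beta(t)=\prod_ie^{-\mathrm itw_i\beta_i}\Big(\cos\frac{tw_i}2+2\mathrm i\beta_i\sin\frac{tw_i}2\Big).$$
Every integer $j$ satisfies $|j|=\frac1\pi\int_0^\pi\frac{1-\cos jt}{1-\cos t}\,dt$. It therefore suffices to show
$$\int_0^\pi\frac{\operatorname{Re}\varphi_\beta(t)-\varphi_0(t)}{1-\cos t}\,dt\ge0 .\tag{9}$$

**Low frequencies.** Let $t\le1/M$. The $i$-th factor has modulus
$$\cos\tfrac{tw_i}2\,\sqrt{1+4\beta_i^2\tan^2\tfrac{tw_i}2}\;\ge\;\cos\tfrac{tw_i}2\,\big(1+\tfrac13t^2w_i^2\beta_i^2\big).$$
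Its argument is $\arctan\big(2\beta_i\tan\frac{tw_i}2\big)-tw_i\beta_i=O(|\beta_i|t^3w_i^3)$. By Cauchy–Schwarz, the total argument is $O(t^3M^2\sqrt{kD})$. The balanced copies give $|\varphi_\beta(t)|\le e^{-cmB^2t^2}$. Using $\cos\omega\ge1-\omega^2/2$, we obtain
$$\operatorname{Re}\varphi_\beta(t)-\varphi_0(t)\ge\tfrac13t^2D\,\varphi_0(t)-O\big(t^6M^4kD\,e^{-cmB^2t^2}\big).$$
We have $\varphi_0\ge0$ on $[0,1/M]$ and $\varphi_0\ge\frac12$ on $[0,1/(M\sqrt k)]$. This range thus contributes to (9) at least
$$\frac D{3M\sqrt k}-O\Big(\frac{kM^4D}{(B\sqrt m)^5}\Big)=\frac D{3M\sqrt k}\Big(1-O\big(r^{13/2}/m\big)\Big).\tag{10}$$

**High frequencies.** Let $t\in[1/M,\pi]$. The function $s\mapsto\operatorname{Re}\varphi_{s\beta}(t)$ is even on $[-1,1]$. Each factor of $\varphi_{s\beta}(t)$ has modulus at most one, and its first two derivatives in $s$ are $O(w_i|\beta_i|)$ and $O(w_i^2\beta_i^2)$.

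By hypothesis, the balanced copies of some $v_i$ supply at least $m/2$ factors of modulus at most $e^{-c/r^4}$, for every such $s$. Differentiating twice affects at most two of them. So the second derivative is $O(kD\,e^{-cm/r^4})$. By evenness, the same bound holds for $\operatorname{Re}\varphi_\beta(t)-\varphi_0(t)$.

This range contributes $O(M^2kD\,e^{-cm/r^4})$ in absolute value. Since $\log M=O(r^2)$, it is dominated by (10) once $m/r^7$ is large enough. This proves (9). ∎

### A.8. Proof of Theorem 6.2

**The instance.** Counting perfect matchings is #P-complete (Valiant, 1979). Take a graph on vertices $0,\dots,J-1$, with $J$ even and at least one edge, and let $\mathrm{PM}$ be its number of perfect matchings. Put $b:=J+1$ and $B:=b^J$. Form the items
$$B,\qquad B+b^j\ \text{ for each vertex }j,\qquad B+b^i+b^j\ \text{ for each edge }ij .$$

No carries occur in the lowest $J$ digits when these items are added in base $b$. A subset sums to $\Theta:=\frac J2B+\sum_jb^j$ exactly when it has $J/2$ items and covers each vertex once. Such subsets are the perfect matchings.

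Add a final item equal to the total of the others minus $2\Theta$. We now have $r$ items $v_i\in[B,2rB]$ with even sum, and $\log B\le r^2$. In a partition into equal halves, the items on the side of the final one must sum to $\Theta$. So exactly $2\,\mathrm{PM}$ sign vectors satisfy $\sum_i\pm v_i=0$.

Given $t\in[1/(2rB),\pi]$, take the largest $j<J$ with $tb^j\le\pi$. Then $tb^j\ge1/(2rb)\ge1/(2r^2)$. One of $tB$ and $t(B+b^j)$ is therefore at distance at least $1/(4r^2)$ from $2\pi\mathbb Z$, and Proposition 6.1 applies.

**Recovering the count.** Let $m$ be an odd prime large enough for that proposition. Let $S$ be the sum of the $mr$ copies with uniformly random signs, which is an even integer. Let $\mathbf w^{(y)}$ be the list with additional width $y$. Then
$$2V^{\rm na}(\mathbf w^{(y)},0)=\mathbb E|S\pm y|=\mathbb E\max(|S|,y).$$
These numbers are multiples of $2^{-mr}$. By Proposition 3.1 with a sufficiently small $\lambda$, polynomially many bits of $\delta^{\rm na}(\lambda\mathbf w^{(y)},0)$ determine them exactly. Their difference for $y=3$ and $y=1$, multiplied by $2^{mr}$, is
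$$2\,\#\{S=0\}+\#\{|S|=2\}.$$

For an indeterminate $X$,
$$\prod_i(X^{v_i}+X^{-v_i})^m\equiv\prod_i(X^{mv_i}+X^{-mv_i})\pmod m .$$
Hence $\#\{S=0\}\equiv2\,\mathrm{PM}$ and $\#\{|S|=2\}\equiv0$ modulo $m$. We thus learn $4\,\mathrm{PM}$ modulo $m$. Since $\mathrm{PM}\le2^r$, repeating this for $r$ primes of polynomial magnitude determines $\mathrm{PM}$ by Chinese remaindering.

**Membership.** Guess $t_1,\dots,t_k$ on the grid of Appendix A.6. The expectation in (1) is a sum of $2^k$ nonnegative terms, each computable to polynomially many bits in polynomial time. One #P query returns the sum of the rounded terms, which decides the promise problem. ∎

### A.9. Proof of Proposition 7.1

Let $f_i:=T_{\varepsilon_{i+1}}\cdots T_{\varepsilon_k}h$, which is non-increasing. We show by backward induction that
$$f_i(x)\le\bar\delta_i(x)\le f_i\big(x-(k-i)\Delta\big).$$
This is clear for $i=k$. If it holds for $i$, then $x-\Delta\le\mathrm l_\Delta(x)\le x$ gives
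$$f_i(x)\le\bar\delta_i(\mathrm l_\Delta(x))\le f_i\big(x-(k-i+1)\Delta\big).$$
The operator $T_{\varepsilon_i}$ is monotone and commutes with translations, so the claim follows for $i-1$. The case $i=0$ is the stated bound.

Only grid points within $\sum_i\varepsilon_i+\eta$ of $x$ are needed. At each of them, $[0,\varepsilon_i]$ splits into $O(1+\varepsilon_i/\Delta)$ intervals on which both rounded successors are constant. On each interval the objective is monotone in $t$, because $q_{\varepsilon_i,t}$ is. The supremum is therefore one of the one-sided limits at the endpoints. Arithmetic errors only add up over the $k$ stages, since $T_{\varepsilon_i}$ is non-expansive in the sup-norm. ∎
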